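# With Box Bounds, A\* Sampling on the Best Partition Can Be Beaten by a d-th Root and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling draws from a density on $\mathbb R^d$ by maximizing a Gumbel process, guided by upper bounds on the likelihood over boxes. We determine how many bound and likelihood evaluations any other method can save. The bounds form a monotone black box. A competing sampler may query any boxes, overlapping or not, but must be correct on every input.

If an exact sampler averages $Q$ queries on some input, then A\* sampling with a partition suited to that input averages at most $(C(1+Q/d))^d$ iterations, for an absolute constant $C$. If the competitor is allowed total variation error $1/4$, the bound is $(C(1+Q))^d$. Both bounds are attained, up to the value of $C$, once $Q$ exceeds a constant multiple of $d$. In particular, on some targets a simple exact sampler averages $dq+1$ queries, while every search that certifies the Gumbel maximum averages at least $q^d-2$. We also give a single splitting rule that, for fixed $d$, meets the $Q^d$ bound on all inputs up to logarithmic factors.

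## 1 Introduction

An exact sampler for an unfamiliar density has to rule out mass in places it has not visited. Upper bounds over regions are the usual way to do so. Adaptive rejection samplers such as OS\* [2] assemble them into an envelope. A\* sampling, due to Maddison, Tarlow and Minka [1], uses them to prune a search for the maximum of a Gumbel process. Both methods refine a partition of space, and both become expensive as the dimension grows. Maddison et al. suggest that searches exploiting independence, or methods that give up exactness, might do better.

Existing theory does not say how much better. A\* sampling is fast for unimodal likelihoods on the line [4], and axis-aligned grids speed up a related coding problem [5]. Published lower bounds concern samplers that select from a stream of independent proposals [6], or worst cases over classes of densities evaluated at points [7, 8]. For deterministic problems, Dechter and Pearl [9] compare A\* with other searches of the same graph. We know of no published lower bound for a sampler that chooses its own regions and need not use a partition, an envelope or a Gumbel process.

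This work gives such a bound, input by input, and shows that it is sharp. Let $P$ be the expected cost of A\* sampling with the best partition for a given input. When $P^{1/d}$ exceeds an absolute constant, every exact sampler needs at least of order $d\,P^{1/d}$ queries on that input. On some inputs this many suffice. For approximate samplers the limit is of order $P^{1/d}$, and it is attained when $P^{1/d}\ge d$. The savings are unavailable to any method that certifies the Gumbel maximum, so they measure a loss in the reduction from sampling to optimization itself.

The starting observation is that any sampler reveals a good partition. A region that its queries seldom cut must have a small bound, because otherwise mass could be hidden there. This is an indistinguishability argument in the tradition of [9]. The difficulty is then geometric: we need few cells, each of which survives a random and arbitrarily dependent collection of boxes. In fixed dimension this is close to the theory of cuttings [10], which explains the exponent $d$. To obtain the right base of that exponent in every dimension, we construct a partition that controls the sum of the reciprocals of the survival probabilities. We then give a splitting rule that needs no knowledge of the input, and examples that attain both limits.

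## 2 Samplers with Box Bounds

Fix a proposal distribution $\nu$ on $\mathbb R^d$ with a density. In the notation of [1], the target is proportional to $e^{o(x)}\nu(dx)$, and $M(B)$ bounds $o$ on $B$. We work with $f=e^o$ and $m=e^M$, scaled so that the global bound is $1$. A *box* is a product of $d$ nonempty intervals, which may be unbounded or single points.

**Definition 1.** An *instance* is a measurable $f:\mathbb R^d\to[0,1]$ with $Z=\int f\,d\nu>0$, together with a measurable function $m$ on boxes satisfying

1. (global bound) $m(\mathbb R^d)=1$;
2. (monotonicity) $m(A)\le m(B)$ whenever $A\subseteq B$;
3. (likelihoods) $m(\{x\})=f(x)$.

It is *tight* if $m(B)=\sup_B f$ for all $B$. A *query* reveals one value $m(B)$.

Bound evaluations and likelihood evaluations are thus both queries. A *sampler* is a randomized algorithm that knows $\nu$, makes adaptive queries, and almost surely halts with a point. It is *exact* if its output has law $f\nu/Z$ on every instance. It is *approximate* if on every instance its output is within total variation $1/4$ of that law. Computation between queries is free. The *weight* of a box is
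$$w(B)=\nu(B)\,m(B).$$

We use the Poisson form of the Gumbel process [3]. With $s_k=e^{-G_k}$, the pairs $(X_k,s_k)$ form a Poisson process of intensity $\nu(dx)\,ds$. Let $T=\min_k s_k/f(X_k)$, and call the minimizer the *winner*. Its location is an exact sample, and $T$ is exponential with rate $Z$. Given $T$, the other points form a Poisson process on $\{s>Tf(x)\}$.

A\* sampling keeps a queue of regions. A region $B$ whose earliest unvisited point is $(x,s)$ has priority $s/m(B)$. Each iteration pops the region of least priority, evaluates $f(x)$ and splits the region, using at most three queries. The search ends when no priority is below the best value of $s/f(x)$ found.

**Definition 2.** A *Gumbel search* is an algorithm that may inspect the whole Poisson process, and that halts only when every point $(x,s)$ with $s<T$, other than the winner, lies in a queried box $B$ with $s\ge T\,m(B)$.

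A\* sampling with any splitting rule is a Gumbel search. So is any algorithm that names the winner correctly for every instance and every realization. If it left a point uncertified, raising $f$ at that point could change the winner without changing any answer.

By a *binary partition* we mean a finite tree of axis-parallel cuts whose leaves are open boxes. The cutting hyperplanes have measure zero and are ignored.

**Lemma 1.** Suppose A\* sampling splits along a binary partition with leaves $\mathcal U$, and arbitrarily below the leaves. Then its expected number of iterations is at most
$$\sum_{U\in\mathcal U}\Big(1+\frac{w(U)}Z\Big).$$

All proofs are in the Appendix.

## 3 Constructing a Partition from a Sampler

Say that a box *cuts* an open box $U$ if it meets $U$ without containing it. Fix a sampler and an instance. The *record* of a run is the list of queried boxes together with the output point. Let $u(U)$ be the probability that nothing in the record cuts $U$.

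**Lemma 2.** For an exact sampler, $1+w(U)/Z\le 1/u(U)$. For an approximate sampler, $u(U)\ge1/2$ implies $w(U)\le3Z$.

For exact samplers, the two lemmas bound the cost of A\* sampling by $\sum_U 1/u(U)$. This sum depends only on the geometry of the record. Making it small gives our main result.

**Theorem 1.** Suppose a sampler makes $Q$ queries in expectation on some instance. There is a binary partition, depending on the sampler and the instance, on which the expected number of iterations of A\* sampling is at most
$$2\,\big(1056\,(1+2Q/d)\big)^d\quad\text{if the sampler is exact,}$$
$$4\,(64Q+96)^d\quad\text{if the sampler is approximate.}$$

To see where these bounds come from, begin with a grid. The record has at most $2(Q+1)$ endpoints per axis on average. Cut each axis into $O(d(Q+1))$ slabs, each containing at most $1/(2d)$ endpoints in expectation. Every cell is then uncut with probability at least $1/2$, which gives a bound of the form $(Cd(Q+1))^d$.

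Two refinements each remove a factor of $d$ from the base. The first is to treat the axes one at a time. A box that misses a slab of the first axis can be forgotten inside that slab. A list can have many endpoints only if many of its boxes have already ended or have not yet begun, so most slabs pass on a smaller problem.

The second refinement needs exactness. Lemma 2 remains informative when $u(U)$ is as small as $C^{-d}$, so at each axis we can discard a constant fraction of the runs. The runs that we keep must be chosen so that the first saving is preserved.

## 4 A\* Sampling with Shared Cuts

The partition in Theorem 1 is not known in advance. The rule used in [1], which splits the longest side, is no substitute for it. Let $\nu$ be uniform on $[0,1]\times[0,H]$ and let $f$ be the indicator of $x_1<\varepsilon$, with tight bounds. As $H\to\infty$ that rule cuts only the second axis, and its expected cost tends to $1/\varepsilon$. A single cut at $x_1=\varepsilon$ gives constant cost.

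A remedy is to let a cut found in one place extend across the whole space. Algorithm 1 builds a sequence of grids alongside the search. It bisects the heaviest cell in every coordinate, because it cannot tell which coordinate is responsible for the weight.

> **Algorithm 1: Shared Cuts**
>
> *Grids.* Let $\mathcal G_0=\{\mathbb R^d\}$. To form $\mathcal G_{k+1}$, query the cells of $\mathcal G_k$ not queried before, and pick a cell of largest weight. Cut each of its $d$ slabs into two slabs of equal proposal mass.
>
> *Search.* Run A\* sampling. In each iteration:
> 1. Spend one extra query on building the grids.
> 2. Split the popped region along the oldest known cut that crosses it.
> 3. If no known cut crosses it, keep the region as its own only child.

The output is still the winner, so the algorithm is exact. Each iteration uses at most four queries.

**Theorem 2.** If an exact or approximate sampler makes $Q$ queries in expectation on an instance, then the expected number of iterations of Algorithm 1 on that instance is at most
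$$6\,\big(1+4d^2(Q+1)\log_2(1/Z)\big)^d .$$

The algorithm is given neither $Q$ nor $Z$. In the example above, its cost is $O(\log^2(1/\varepsilon))$.

## 5 Comparison to Rejection Samplers

A\* sampling and OS\* use a bound only to dispose of the box on which it was computed. A bound on a very thin box is nearly worthless to them. A rejection sampler can use such a bound differently: to screen one coordinate before the others have been drawn.

Suppose $\nu=\nu_1\times\dots\times\nu_d$. Let $m_i(t)$ be the bound on the *section* $\{x:x_i=t\}$.

> **Algorithm 2: Sectional Rejection**
>
> 1. For each $i$, draw $t\sim\nu_i$ and keep it with probability $m_i(t)^{1/d}$, repeating until a value $x_i$ is kept.
> 2. Return $x$ with probability $f(x)/\prod_i m_i(x_i)^{1/d}$. Otherwise start again.

The last ratio is at most one, because $f(x)\le m_i(x_i)$ for each $i$. Step 1 has density proportional to $\prod_i m_i(x_i)^{1/d}$ with respect to $\nu$. Hence the algorithm is exact on every instance, whether or not $f$ factorizes. With $c_i=\int m_i^{1/d}\,d\nu_i$, Wald's identity gives its expected number of queries as
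$$\Big(1+\sum_i \frac1{c_i}\Big)\frac{\prod_i c_i}{Z}. \tag{1}$$

Bounding a set by the product of its projections is classical [11], and related envelopes are used to sample database joins [12]. Here the point is that the envelope is never tabulated. Only the values needed to draw each coordinate are queried.

## 6 Examples

We show that neither part of Theorem 1 can be improved beyond its constants. In both examples $\nu$ is uniform on $[0,1]^d$ and the bounds are tight.

### 6.1 A Comb

Let $q\ge2$ be an integer and $n=4dq^{2d}$. Let $S$ be the set of real $t$ for which the fractional part of $nt$ is less than $1/q$. Let $f$ be the indicator of $S^d$.

**Theorem 3.** On this instance Algorithm 2 makes $dq+1$ queries in expectation, and every Gumbel search makes at least $q^d-2$. OS\* with piecewise constant bounds makes at least $q^d/8$, under any refinement strategy.

With $Q=dq+1$, every Gumbel search therefore costs at least $((Q-1)/d)^d-2$. This matches the first bound of Theorem 1. Already for $q=2$, the costs are $2d+1$ against $2^d-2$.

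### 6.2 Giving Up Exactness

Let $q\ge2$ be an integer, $\varepsilon=1/(20q)$, $A=[0,\varepsilon]^d$ and $\theta=20^{-d}$. Let $f$ equal $1$ on $A$, $\theta$ at the rational points outside $A$, and $0$ elsewhere. The rational points carry no mass, but they keep the bound at least $\theta$ on every box with nonempty interior.

**Theorem 4.** There is an approximate sampler that makes $d+28q+14$ queries on this instance. Every Gumbel search makes at least $q^d-1$ in expectation.

For $q\ge d$ this matches the second bound of Theorem 1. Moreover, the first bound shows that every exact sampler needs at least $(cq-1)d/2$ queries here, for an absolute $c>0$. For large $q$, exactness therefore costs at least a factor of order $d$ on this instance.

## 7 Discussion

We asked how much is lost when sampling with box bounds is turned into Gumbel maximization. In the worst case the cost is raised to the power $d$, and with a suitable partition it is never raised further. Allowing constant error changes the base by a factor of $d$ and leaves the exponent alone.

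The results have limits. They count queries rather than time, and the constants are not optimized. Algorithm 1 attains the optimal exponent but not the optimal base. The examples are constructed, and we make no claim about typical posteriors.

The lower bound also requires the competitor to be correct on all instances, although for a tight instance correctness on tight instances is enough. A sampler that is promised log-concavity or a graphical structure can escape it. This bears on the proposal in [1] to exploit conditional independence. Structure that must be verified through the bounds is worth at most a $d$-th root, so larger gains need structure that is known beforehand.

Algorithms 1 and 2 succeed on different inputs. We do not know whether one sampler can come within logarithmic factors of every other sampler on every instance, even for $d=2$.

## References

[1] C. J. Maddison, D. Tarlow and T. Minka. A\* sampling. NIPS, 2014.

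[2] M. Dymetman, G. Bouchard and S. Carter. The OS\* algorithm: a joint approach to exact optimization and sampling. arXiv:1207.0742, 2012.

[3] C. J. Maddison. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.

[4] S. Markou. Notes on the runtime of A\* sampling. arXiv:2205.15250, 2022.

[5] J. He, G. Flamich and J. M. Hernández-Lobato. Accelerating relative entropy coding with space partitioning. arXiv:2405.12203, 2024.

[6] D. Goc and G. Flamich. On channel simulation with causal rejection samplers. arXiv:2401.16579, 2024.

[7] S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. AISTATS, 2022.

[8] J. Achdou, J. C. Lam, A. Carpentier and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. arXiv:1810.09390, 2018.

[9] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. Journal of the ACM, 1985.

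[10] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. Combinatorica, 1990.

[11] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. Bulletin of the AMS, 1949.

[12] Y. Chen and K. Yi. Random sampling and size estimation over cyclic joins. ICDT, 2020.

# Appendix

We first prove the two basic lemmas, then construct the partitions, and finally analyze Algorithm 1 and the examples.

## Cost of A\* Sampling on a Partition

*Proof of Lemma 1.* Every popped region has priority at most $T$. Indeed, until the winner is visited, the queue holds a region containing it. That region's own point arrives no later than the winner, and its bound is at least the winner's likelihood, so its priority is at most $T$. After the winner is visited, only priorities below $T$ are popped.

Let $g(x)=m(U)$ for $x\in U\in\mathcal U$, so that $g\ge f$. If a popped region lies inside a leaf, then by monotonicity its point satisfies $s\le Tg(x)$. Distinct iterations visit distinct points. Counting the winner separately and conditioning on $T$,
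$$\mathbb E[\text{iterations inside leaves}]\le 1+\mathbb E[T]\int(g-f)\,d\nu=\sum_{U\in\mathcal U}\frac{w(U)}Z. \tag{2}$$
Every other iteration pops one of the $|\mathcal U|-1$ internal nodes. ∎

Inequality (2) holds for any splitting rule and any fixed partition $\mathcal U$ into boxes.

## Weight of a Region That Is Seldom Cut

*Proof of Lemma 2.* Define a second instance by raising $f$ to the constant $m(U)$ on $U$, and setting
$$m'(B)=\begin{cases}\max\{m(B),m(U)\}&\text{if }B\cap U\ne\emptyset,\\ m(B)&\text{otherwise.}\end{cases}$$
This satisfies Definition 1, and it is tight if the original instance is. A box that contains $U$ or misses $U$ has the same bound in both instances.

Run the sampler on both instances with the same randomness. If the first record does not cut $U$, the two runs coincide, and their common output lies outside $U$. Write $Z'=\int_{U^c}f\,d\nu$. The second target gives $U^c$ probability
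$$\frac{Z'}{Z'+w(U)}\le\frac{Z}{Z+w(U)}.$$
Thus $u(U)\le Z/(Z+w(U))$ for an exact sampler, and $u(U)\le Z/(Z+w(U))+1/4$ for an approximate one. Both claims follow. ∎

## Analysis of the Partition Construction

Both constructions sweep the first axis and recurse on the others. If the first side of a box has endpoints $l\le r$, call the box *active at* $t$ when $l\le t<r$. Otherwise it has *ended* ($r\le t$) or has *not begun* ($l>t$). Only finite endpoints are counted below.

Suppose a box has no endpoint in $(t,t')$. Then either its first side misses $(t,t')$, or the box is active at $t$ and its first side contains $(t,t')$. In the second case, it cuts $(t,t')\times U'$ exactly when its projection to the other axes cuts $U'$.

### Approximate Samplers

**Lemma 3.** Let $\delta>0$ and $a\ge0$, and let $h\ge1$ be an integer. Let $\lambda$ be a measure on boxes in $\mathbb R^j$ of total mass at most $a\delta$. There is a binary partition of $\mathbb R^j$ with at most $(16h)^j2^{a/h}$ leaves, each cut by boxes of total mass at most $j\delta$.

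*Proof.* We use induction on $j$. For $j=0$ there is one leaf, and nothing cuts it.

For $j\ge1$, let $\sigma$ be the measure on $\mathbb R$ that counts the endpoints of first sides, weighted by $\lambda$. Put $t_0=-\infty$ and
$$t_{v+1}=\sup\{t:\sigma((t_v,t))\le\delta\}, \tag{3}$$
stopping when $t_{v+1}=\infty$. Each open slab $(t_v,t_{v+1})$ has $\sigma$-mass at most $\delta$. Except for the last slab, $\sigma((t_v,t_{v+1}])\ge\delta$, so the process stops.

Define the *deficit*
$$D(t)=a-\lambda(\text{boxes active at }t)/\delta .$$
It lies in $[0,a]$, and $\delta D(t)$ is at least the mass of the boxes that have ended or not begun. Give slab $v$ the *type* $k=\lfloor D(t_v)/h\rfloor$.

Fix $k$ and put $b=(k+1)h$. Each slab other than the last has mass at least $\delta/2$ of right endpoints, or of left endpoints, in $(t_v,t_{v+1}]$.

- Suppose $R$ slabs of type $k$ are of the first kind. At the start of the last of them, the deficit is at least $(R-1)/2$. It is also less than $b$, so $R\le2b$.
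- Suppose $R'$ slabs of type $k$ are of the second kind. At the start of the first of them, the deficit is at least $R'/2$, so $R'\le2b-1$.

Allowing for the last slab, at most $4(k+1)h$ slabs have type $k$.

Inside a slab of type $k$, set aside the boxes with an endpoint in the slab. Their mass is at most $\delta$. The other boxes that meet the slab are active at its start, so their mass is at most $(a-kh)\delta$. Apply the induction hypothesis to their projections. Each resulting leaf is cut by mass at most $j\delta$, and the total number of leaves is at most
$$(16h)^{j-1}2^{a/h}\sum_{k\ge0}4(k+1)h\,2^{-k}=(16h)^j2^{a/h}.\qquad∎$$

*Proof of Theorem 1, approximate case.* Let $\lambda$ assign to a set of boxes the expected number of entries of the record in that set. Its total mass is $Q+1$. Apply Lemma 3 with
$$\delta=\frac1{2d},\qquad a=2d(Q+1),\qquad h=\lceil2Q+2\rceil .$$
Since $a/h\le d$, there are at most $(32h)^d\le(64Q+96)^d$ leaves. Each is cut with probability at most $d\delta=1/2$. By Lemma 2 each has weight at most $3Z$, and Lemma 1 completes the proof. ∎

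### Exact Samplers

Let $\pi$ be a finite nonzero measure on lists of boxes, with total mass $|\pi|$. Write $u_\pi(U)$ for the mass of the lists in which no box cuts $U$.

**Lemma 4.** Let $a\ge0$ and $h\ge1$ be integers, and suppose every list consists of at most $a$ boxes in $\mathbb R^j$. There is a binary partition of $\mathbb R^j$ whose leaves satisfy
$$\sum_U\frac1{u_\pi(U)}\le\frac{(132h)^j\,8^{a/h}}{|\pi|}.$$

*Proof.* We use induction on $j$. For $j=0$ the left side is $1/|\pi|$. For $j\ge1$, scale so that $|\pi|=1$. Each list now has its own deficit $D(t)$, equal to $a$ minus the number of its boxes active at $t$.

*Choosing the slabs.* Put $t_0=-\infty$. Given $t_v$, sort the lists into the classes
$$\mathcal A_k=\{kh\le D(t_v)<(k+1)h\},\qquad 0\le k\le a/h .$$
Since $\sum_{k\ge0}2^{-k-1}=1$, some class has $\pi(\mathcal A_k)\ge2^{-k-1}$. Choose one, and call $k$ the type of slab $v$.

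For each list, let $e$ be its first endpoint beyond $t_v$, with $e=\infty$ if there is none. Set
$$t_{v+1}=\inf\{t\in\mathbb R:\ \pi(e\le t\mid\mathcal A_k)\ge1/2\},$$
and stop if this is $\infty$. Then $t_{v+1}>t_v$, and
$$\pi(\mathcal A_k,\ e\ge t_{v+1})\ge2^{-k-2}, \tag{4}$$
$$\pi(\mathcal A_k,\ e\le t_{v+1})\ge2^{-k-2}\quad\text{if }t_{v+1}<\infty. \tag{5}$$

*Counting the slabs.* Fix a list and an integer $b$. Consider the slabs $v$ for which this list has $D(t_v)<b$ and has an endpoint in $(t_v,t_{v+1}]$.

- If $R$ of these contain a right endpoint, then $R-1$ boxes have ended by the start of the last one. Hence $R\le b$.
- If $R'$ of these contain a left endpoint, then $R'$ boxes have not begun at the start of the first one. Hence $R'<b$.

So there are at most $2b$ such slabs for each list. Take $b=(k+1)h$, integrate over the lists, and use (5). The number of slabs of type $k$ with a finite right end is at most
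$$2(k+1)h\cdot2^{k+2}. \tag{6}$$
There are finitely many types, so the process stops.

*Recursing.* In a slab of type $k$, keep only the lists counted in (4). They have no endpoint in the open slab, and at most $a-kh$ boxes of each list meet it. Delete the boxes that miss the slab, project the rest, and apply the induction hypothesis. The leaves inside this slab contribute at most
$$(132h)^{j-1}\,8^{(a-kh)/h}\,2^{k+2}=(132h)^{j-1}\,8^{a/h}\cdot4^{1-k}$$
to the sum. By (6), and allowing for the last slab, the factors $4^{1-k}$ add up to at most
$$4+\sum_{k\ge0}2(k+1)h\,2^{k+2}\,4^{1-k}=4+32h\sum_{k\ge0}(k+1)2^{-k}=4+128h\le132h.\qquad∎$$

*Proof of Theorem 1, exact case.* Let $\pi$ be the law of the record, restricted to runs with at most $2Q$ queries. By Markov's inequality, $|\pi|\ge1/2$. Apply Lemma 4 with
$$a=\lfloor2Q\rfloor+1,\qquad h=\lceil a/d\rceil\le1+2Q/d .$$
We have $8^{a/h}\le8^d$ and $u\ge u_\pi$. By Lemmas 1 and 2, the expected number of iterations is at most
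$$\sum_U\frac1{u(U)}\le2\,(1056h)^d.\qquad∎$$

## Analysis of Shared Cuts

*Proof of Theorem 2.* We compare the grids of Algorithm 1 with a reference grid obtained from the competing sampler.

*The reference grid.* On each axis apply (3) with $\delta=1/(2d)$, taking $\sigma$ to be the expected number of endpoints of the record. This uses at most $4d(Q+1)$ cuts per axis, and at most $4d^2(Q+1)$ in all. A box that cuts a cell has an endpoint inside one of the cell's $d$ sides. Each cell is therefore cut with probability at most $1/2$, and has weight at most $3Z$ by Lemma 2.

*The number of rounds.* Let $K$ be the first index at which every cell of $\mathcal G_K$ has weight at most $3Z$. In each earlier round, the chosen cell $U$ has $w(U)>3Z$. By monotonicity it lies in no reference cell, so some reference cut passes through the interior of one of its slabs. Charge the round to that cut.

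That slab has proposal mass at least $\nu(U)\ge w(U)>3Z$, and the round halves it. The slab containing a given reference cut starts with mass one. Each cut is thus charged at most $\log_2(1/Z)$ times, and
$$K\le4d^2(Q+1)\log_2(1/Z).$$

*The number of iterations.* The grid $\mathcal G_k$ has $(k+1)^d$ cells, of which $(k+1)^d-(k-1)^d$ are new when $k\ge1$. This telescopes, so all cuts of $\mathcal G_K$ are known after at most $2(K+1)^d$ iterations. Each later iteration is of one of two kinds.

- The popped region is crossed by a cut of $\mathcal G_K$, and is split along such a cut. Older cuts are always used first, so this region is a union of cells of $\mathcal G_K$. There are fewer than $(K+1)^d$ such splits.
- The popped region lies inside a cell of $\mathcal G_K$. This grid does not depend on the Poisson process, so (2) bounds the expected number of these iterations by $3(K+1)^d$.

The total is at most $6(K+1)^d$. ∎

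## Analysis of the Examples

### The Comb

*Proof of Theorem 3.* Here $Z=q^{-d}$, and $m_i$ is the indicator of $S$. Thus $c_i=1/q$, and (1) equals $dq+1$.

All bounds are $0$ or $1$. A box with bound $0$ has a side that misses $S$, and that side is shorter than $1/n$.

The winner is the first Poisson point in $S^d$. Let $F$ be the number of points before it. This is geometric, with
$$\mathbb EF=q^d-1,\qquad \mathbb E\binom F2\le q^{2d}.$$
A Gumbel search must place each of these points in a queried box with bound $0$.

Call two points *close* if they are within $1/n$ in some coordinate. Any two points in a box with bound $0$ are close. Assign each of the $F$ points to one such box. A box that receives $r$ points accounts for at least $r-1$ close pairs. So the number of queries is at least $F$ minus the number of close pairs.

Given $F$, the locations are independent, with density at most $1/(1-q^{-d})\le2$. A given pair is close with probability at most $4d/n=q^{-2d}$. The expected number of close pairs is therefore at most one, and the search makes at least $q^d-2$ queries in expectation.

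For OS\*, each query removes measure less than $1/n$ from the support of the envelope. During the first $q^d/4$ queries that support has measure at least $1/2$, so each proposal is accepted with probability at most $2q^{-d}$. Each proposal costs a query. The probability of halting within $q^d/4$ queries is thus at most $1/2$, and the expected cost is at least $q^d/8$. ∎

### Giving Up Exactness

*Proof of Theorem 4.* Throughout, $Z=\varepsilon^d$, so that $\theta/Z=q^d$.

The expected number of Poisson points outside $A$ with $s<\theta T$ is $\theta(1-Z)/Z\ge q^d-1$. A Gumbel search must place each of them in a box with bound below $\theta$. Such a box contains no rational point, so one of its sides is a single point. Almost surely no two Poisson points share a coordinate, so each needs its own query.

The approximate sampler makes three tests.

1. It checks that each of the $d$ half-spaces $\{x_i>\varepsilon\}$ has bound at most $\theta$.
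2. It checks that $28q$ independent sections $\{x_i=t\}$ have bound $0$, with $i$ uniform and $t$ uniform on $(\varepsilon,1]$.
3. It checks that the likelihood is $1$ at $14$ independent uniform points of $A$.

If all tests pass, it returns a fresh uniform point of $A$. Otherwise it runs ordinary rejection sampling. On our instance the tests pass almost surely, at a cost of $d+28q+14$ queries.

Now take an arbitrary instance, with likelihood $f'$ and target $p'$. The sampler's error is the probability that all tests pass, multiplied by the distance between $p'$ and the uniform law on $A$. If the first test fails, the error is zero. So assume $f'\le\theta$ on the rest of the unit cube. There are three cases.

- **The likelihood differs from $1$ on at least a tenth of $A$.** The third test passes with probability at most $0.9^{14}<1/4$.

- **The integral of $f'$ outside $A$ exceeds $Z/10$.** Let $\alpha_i$ be the measure of the set of $t\in(\varepsilon,1]$ whose $i$-th section has a positive bound, and let $\bar\alpha$ be the mean of the $\alpha_i$. Every section through a point with $f'>0$ has a positive bound. By the inequality of arithmetic and geometric means,
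$$Z/10<\theta\prod_i(\varepsilon+\alpha_i)\le\theta(\varepsilon+\bar\alpha)^d .$$
Hence $\varepsilon+\bar\alpha>1/(10q)$, and $\bar\alpha>1/(20q)$. The second test passes with probability at most $e^{-28/20}<1/4$.

- **Neither holds.** Then $f'=1$ on a subset of $A$ of measure at least $0.9Z$, and $\int f'\,d\nu\le1.1Z$. The two laws share mass at least $9/11$, so their distance is less than $1/4$.

In every case the error is at most $1/4$. ∎
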